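# Density-valued time series: The optimal forecasting rate with a fixed number of observations per date

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric density-on-density autoregression when each density is observed through a sample of fixed size $n$. The regression operator is then not identifiable. We prove that the optimal forecast can nevertheless be learned at a polynomial rate in the number $N$ of dates, without mixing or small ball assumptions. Once $n$ or the persistence of the series exceeds an explicit threshold, we identify the best exponent valid for all exponentially stable dynamics. It equals $2/(2+1/s+\mathfrak d_n)$, where $s$ is the smoothness of the densities and the effective dimension $\mathfrak d_n$ solves an information-theoretic equation. For contractions of ratio $\rho$, the optimal exponent is asymptotic to $2\ln(1/\rho)/\mathcal C_n$ as $n$ grows, where $\mathcal C_n$ is the Shannon capacity of one sample.

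## 1 Introduction

Many time series consist of probability density functions (PDFs), such as cross-sectional distributions of incomes, returns or hospitalisation rates. Most forecasting methods for these data move to a linear space and fit a linear model there. Petersen and Müller (2016) introduced transformations for this purpose, Kokoszka et al. (2019) compared the resulting forecasts, and Zhang et al. (2022) developed Wasserstein autoregressions. For linear functional autoregression, see Bosq (2000) and, on minimax prediction, Mas and Roche (2026).

Ferraty and Shang (2025) removed linearity. Their model is $f_{t+1}=m(f_t)\oplus\epsilon_t$, where $m$ is an unknown contraction of the Bayes Hilbert space and each $f_t$ is seen through $n$ draws. They obtained a convergence rate for a kernel estimator of $m$. That rate involves a small ball probability, and it requires $n$ to grow with the number $N$ of dates. In their COVID-19 application, however, the cross-section always consists of the same 96 departments, and only $N$ grows.

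Existing theory is discouraging about this situation. Even with exactly observed covariates, nonparametric regression in infinite dimension typically has logarithmic rates (Mas, 2012; Hong and Linton, 2016; Adcock et al., 2025; Liu, 2026). Prediction can be easier than estimation, however. Sharan et al. (2018) obtained logarithmic prediction rates for hidden Markov models without identifiability. Han et al. (2024), the closest work to ours, obtained optimal rates when the number of hidden states is finite. Aggarwal (2026) treated a logistic model with infinite memory. These results give no polynomial rate for unknown nonlinear dynamics on an infinite-dimensional hidden state.

We measure a forecast by its excess Kullback–Leibler loss over an oracle that knows $m$ and the error law and sees the same samples. We show that this excess can always be made polynomially small, and we determine the exponent. Three difficulties arise:

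1. The class of operators $m$ is far too large to be discretised.
2. The oracle may remember past samples much longer than the dynamics remember past errors.
3. Rare, unusually informative runs of samples affect the exponent.

The paper proceeds as follows. Section 2.1 fixes the class of densities. Section 2.2 describes the model, the forecasting criterion and the effective dimension. Section 2.3 states the asymptotic results, and Section 3 concludes. Proofs are in the Appendices.

## 2 Nonparametric forecasting from sampled densities

### 2.1 Bayes Hilbert space and smooth PDFs

Let $I=[0,1]$ and $\operatorname{clr}f=\ln f-\int_I\ln f$. The operations $\oplus$ and $\ominus$ correspond to addition and subtraction of clr transforms, and $\|f\|_{\mathcal B}=\|\operatorname{clr}f\|$, where $\|\cdot\|$ is the $L^2$ norm (Egozcue et al., 2006). Let $\phi_1,\phi_2,\dots$ be the nonconstant elements of the orthonormal trigonometric basis, and put $\|g\|_s^2=\sum_jj^{2s}\langle g,\phi_j\rangle^2$. Fix $s>1/2$ and $B_0>0$, and set
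$$\mathcal F=\{f:\ \|\operatorname{clr}f\|_s\le B_0\}.$$
We use the following standard properties of Sobolev balls.

- On $\mathcal F$ we have $|\ln f|\le B$ for a constant $B$, and $\|f\|_s$ is bounded.
- The Bayes, $L^2$ and Hellinger distances are equivalent on $\mathcal F$, and $\|\ln f-\ln f'\|_\infty\le C\|f\ominus f'\|_{\mathcal B}^{1-1/(2s)}$.
- The $\varepsilon$-entropy of $\{\ln f:f\in\mathcal F\}$ has order $\varepsilon^{-1/s}$, both in $L^2$ and in the uniform norm (Birman and Solomjak, 1967).

We write $\mathrm h^2(p,q)=\int(\sqrt p-\sqrt q)^2$, and KL for the Kullback–Leibler divergence.

### 2.2 Model, forecasting criterion, and effective dimension

#### 2.2.1 Density-on-density regression model

Fix $\rho\in(0,1)$ and put $\lambda=\ln(1/\rho)$. We consider the stationary solution of
$$f_{t+1}=m(f_t)\oplus\epsilon_t,\tag{1}$$
and observe $\boldsymbol X_t=(X_{t,1},\dots,X_{t,n})$ for $t=1,\dots,N$. For $D\ge1$, let $\mathcal P(D)$ be the class of models satisfying two hypotheses.

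**(H1)** The errors are iid and centred. Given $\{f_t\}$, the $X_{t,i}$ are independent, and $X_{t,i}$ has PDF $f_t$.

**(H2)** The process lives in a closed set $S\subset\mathcal F$ that is preserved by $f\mapsto m(f)\oplus e$ for every $e$ in the support of the errors. Any two trajectories in $S$ driven by the same errors satisfy
$$\|f_k\ominus f_k'\|_{\mathcal B}\le D\rho^k\,\|f_0\ominus f_0'\|_{\mathcal B},\qquad k\ge1.$$

The case $D=1$ is the contraction condition of Ferraty and Shang (2025). General $D$ is the nonlinear counterpart of the usual stability condition $\|m^k\|\le D\rho^k$ for linear operators. Unlike those authors we take the errors to be independent, but we assume no mixing. The error law is unknown and may be singular.

#### 2.2.2 Forecasting criterion

Under the loss $\mathrm{KL}(f_{N+1}\|\cdot)$, the best forecast when the model is known is
$$f^*(x)=\mathrm E\{f_{N+1}(x)\mid\boldsymbol X_1,\dots,\boldsymbol X_N\}.$$
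The expected loss of any other forecast $\widehat f$ exceeds that of $f^*$ by $\mathrm E\,\mathrm{KL}(f^*\|\widehat f)$. The minimax regret is therefore
$$\mathcal R_N(n,D)=\inf_{\widehat f}\ \sup_{\mathcal P(D)}\ \mathrm E\,\mathrm{KL}(f^*\|\widehat f).$$
Let $\gamma^-(n,D)$ and $\gamma^+(n,D)$ be the lower and upper limits of $-\ln\mathcal R_N(n,D)/\ln N$ as $N\to\infty$.

**Remark 1.** The operator $m$ is not identifiable for any fixed $n$, by a moment-matching argument (compare Tian et al., 2017). For small $z>0$, let the $f_t$ be iid and equal to $1+iz\phi_1$ with probability $2^{-n}\binom{n+1}i$. In one model $i$ runs over the even integers in $[0,n+1]$, and in another over the odd ones. A finite difference of order $n+1$ annihilates polynomials of degree $n$, so both models give the same law to the data. The difference between their values of $\mathrm E\ln f_t(x)$ vanishes exactly where $\phi_1(x)=0$. Hence their constant operators $m$ differ.

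#### 2.2.3 Effective dimension

A *block factor of range $d$* is an $\mathcal F$-valued process $F_t=\Phi(\xi_t,\dots,\xi_{t-d})$ with iid $\xi_t$. Draw $n$ points from each $F_t$. For $T$ consecutive dates, define the likelihood, the marginal density and the information density by
$$\Lambda(x)=\prod_{t\le T}\prod_{i\le n}F_t(x_{t,i}),\qquad p(x)=\mathrm E\Lambda(x),\qquad \imath_T=\ln\frac{\Lambda}{p}(\boldsymbol X_1,\dots,\boldsymbol X_T).$$
For $\tau\ge0$, set
$$Z_T(\tau)=\mathrm Ee^{\tau\imath_T},\qquad\Psi_F(\tau)=\lim_{T\to\infty}\frac{\ln Z_T(\tau)}T,\qquad\Psi_n(\tau)=\sup_F\Psi_F(\tau),$$
where the supremum is over block factors of all ranges.

The function $\Psi_n$ is controlled by quantities involving a single date. The Shannon capacity $\mathcal C_n$ is the supremum of the mutual information between $F$ and $n$ draws from $F$, over finitely supported laws $\pi$ on $\mathcal F$. For $\alpha>1$, the Rényi capacity is
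$$\mathcal C_n(\alpha)=\inf_q\sup_{f\in\mathcal F}\frac{\ln\int(f^{\otimes n})^\alpha q^{1-\alpha}}{\alpha-1}=\sup_\pi\inf_q\frac{\ln\sum_f\pi(f)\int(f^{\otimes n})^\alpha q^{1-\alpha}}{\alpha-1},\tag{2}$$
where $q$ ranges over PDFs on $I^n$. The second equality is Theorem 1 of Nakiboğlu (2019).

**Proposition 1.**

*(i) The limit $\Psi_F$ exists, and $|\ln Z_T(\tau)-T\Psi_F(\tau)|\le4nB\tau d$ for all $T$.*

*(ii) The function $\Psi_n$ is continuous and nondecreasing, with $\Psi_n(0)=0$. For $\tau>0$,*
$$\mathcal C_n\le\mathcal C_n(1+\tau)\le\Psi_n(\tau)/\tau\le\mathcal C_n\{1/(1-\tau)\},$$
*where the last inequality requires $\tau<1$.*

Consequently there is a unique $\tau_n>0$ such that
$$\Psi_n(\tau_n)+\lambda\tau_n/s=2\lambda.\tag{3}$$
We call $\mathfrak d_n=\Psi_n(\tau_n)/(\lambda\tau_n)$ the *effective dimension*. It satisfies $2/\tau_n=\mathfrak d_n+1/s$ and $\mathfrak d_n\ge\mathcal C_n/\lambda$.

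### 2.3 Asymptotic properties

**Theorem 1.** *Fix $n\ge1$.*

*(i) For every $D\ge1$,*
$$\gamma^-(n,D)\ge\frac2{2+1/s+\max(\mathfrak d_n,6)}.$$

*(ii) If $\mathfrak d_n\ge6$, which holds whenever $\mathcal C_n\ge6\ln(1/\rho)$, then*
$$\lim_{D\to\infty}\gamma^-(n,D)=\lim_{D\to\infty}\gamma^+(n,D)=\frac2{2+1/s+\mathfrak d_n}.$$

Part (i) gives a polynomial rate even with one draw per date. Part (ii) says that no larger exponent is valid for all dynamics that are stable at rate $\rho$. Its condition holds for every $\rho$ when $n$ is large, and for every $n$ when $\rho$ is close to one.

The exponent has the classical form for estimating an $s$-smooth conditional density with Lipschitz dependence on $\mathfrak d_n$ covariates. Thus the infinite dimension of the state is replaced by a ratio: the information revealed per date, divided by the rate at which the dynamics forget. Equation (3) plays a role similar to that of the pressure equation of Bowen (1979) in dimension theory.

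The next result is sharp for each $D$, including the contraction model $D=1$.

**Theorem 2.** *As $n\to\infty$, uniformly in $D\ge1$,*
$$\gamma^\pm(n,D)=\{1+o(1)\}\,\frac{2\ln(1/\rho)}{\mathcal C_n},\qquad\mathcal C_n\asymp n^{1/(2s+1)}.$$

For twice differentiable densities, the exponent has order $n^{-1/5}$. It decreases with $n$ because larger samples give the oracle access to more of the dynamics, so the benchmark becomes harder to match.

**Remark 2.** The proof of Theorem 1(i) uses the model only through the representation (4) below. It therefore covers higher-order, heteroscedastic and other latent dynamics that forget their iid inputs at rate $\rho$.

## 3 Conclusion

With a fixed number of observations per date, the density-on-density operator cannot be recovered, yet the optimal forecast can be learned at a polynomial rate. The exponent is determined by smoothness, stability and the information carried by the samples.

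Three questions remain open. First, we do not determine the exact exponent when $\mathfrak d_n<6$, nor when $n$ and $D$ are both fixed. Second, we have two-sided single-date bounds for $\Psi_n$, but no single-date formula. Third, our forecast aggregates a very large finite family of predictors, and we do not know whether an efficient algorithm attains the same exponent.

# Appendices

## A Proof of Proposition 1

*Proof of (i).* Removing one date changes each of $\ln\Lambda$ and $\ln p$ by at most $nB$. Among $T+T'$ dates, remove the last $\min(d,T)$ of the first $T$. The two remaining groups are independent, so their information densities add. Hence
$$|\ln Z_{T+T'}-\ln Z_T-\ln Z_{T'}|\le4nB\tau d,$$
and Fekete's lemma gives the claim.

*Proof of (ii).* The function $\Psi_n$ is convex and satisfies $0\le\Psi_n(\tau)\le2nB\tau$, which gives the first assertions. For the lower bounds, take iid $F_t$, choose $q=p$ on the right of (2), and use the monotonicity of Rényi divergence in its order.

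For the upper bound, put $\alpha=1/(1-\tau)$. Hölder's inequality gives $\mathrm E\Lambda^{1+\tau}\le p^\tau(\mathrm E\Lambda^\alpha)^{1/\alpha}$, a comparison familiar from Hayashi (2011). Applying it again,
$$Z_T\le\int(\mathrm E\Lambda^\alpha)^{1/\alpha}\le\Big\{\mathrm E\int\Lambda^\alpha(q^{\otimes T})^{1-\alpha}\Big\}^{1/\alpha}.$$
Optimising over $q$ yields $Z_T\le e^{T\tau\mathcal C_n(\alpha)}$. ∎

## B Proof of main asymptotic results

### B.1 Preliminaries

In Sections B.1 and B.2, constants may depend on $n,D,\rho$ and $\mathcal F$, but not on the model in $\mathcal P(D)$.

Put $\xi_t=\epsilon_{t-1}$. By (H2), backward iteration of (1) converges, so $f_t=\Phi(\xi_t,\xi_{t-1},\dots)$. If two input sequences agree in their $k$ most recent places, the corresponding densities satisfy
$$\|f-f'\|\le C\rho^k,\qquad\|\ln f-\ln f'\|_\infty\le C\varrho^k,\qquad\varrho=\rho^{1-1/(2s)}.\tag{4}$$

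**Lemma 1.** *There is $\vartheta<1$ with the following property. The log conditional density of $\boldsymbol X_L$ given $\boldsymbol X_1,\dots,\boldsymbol X_{L-1}$ changes by at most $C\vartheta^L$ if one also conditions on earlier samples.*

*Proof.* We use the coupling method of Bressaud et al. (1999). Fix $x_1,\dots,x_{L-1}$ and the remote past $z=(\xi_t)_{t\le0}$. Under the posterior, the density of $\xi_t$ given $\xi_{<t}$, relative to the error law, is proportional to
$$\mathrm E\Big\{\prod_{u=t}^{L-1}f_u^{\otimes n}(x_u)\ \Big|\ \xi_{\le t}\Big\}.$$
By (4), two pasts agreeing in their last $j$ places give normalised densities whose ratio is at least $\exp(-C\varrho^j)$.

Couple the posteriors for two values of $z$ maximally at each step. The length of their current agreement dominates the chain $A_t$, started at zero, that moves from $j$ to $j+1$ with probability $\exp(-C\varrho^j)$ and otherwise returns to zero. Its return time $\varsigma$ satisfies $P(\varsigma=\infty)>0$ and $P(\varsigma=j+1)\le C\varrho^j$. So $\mathrm E(a^\varsigma;\varsigma<\infty)<1$ for some $a>1$, and $P(A_t=0)\le Ca^{-t}$. Splitting according to the last visit to zero gives $\mathrm E\varrho^{A_L}\le C\vartheta^L$.

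Thus $p(x_L\mid x_1,\dots,x_{L-1},z)$ varies with $z$ by at most $C\vartheta^L$. Both conditional densities in the lemma are mixtures of it over $z$, and both are at least $e^{-nB}$. ∎

The next lemma is a multi-sample form of Maurey's empirical method (Pisier, 1981). Applying such sampling to truncated likelihoods is the idea behind channel resolvability (Han and Verdú, 1993).

**Lemma 2.** *Let $G$ be a bounded Hilbert-valued function of independent variables $V_1,\dots,V_K$. Suppose that*
$$\mathrm E(\|G\|\mid V_i,\ i\in U)\le\bar g\prod_{i\in U}b_i\quad\text{for every }U\subset\{1,\dots,K\}.$$
*Let $0<\theta\le1$. Draw $M_i\ge Kb_i/\theta$ independent copies of each $V_i$, and let $\widehat{\mathrm E}$ average over all their combinations. Then*
$$\mathrm E\|\widehat{\mathrm E}G-\mathrm EG\|^2\le2\theta\bar g\,\mathrm E\|G\|,\qquad\mathrm E\|\widehat{\mathrm E}G\|^2\le3\bar g\,\mathrm E\|G\|.$$

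*Proof.* In terms of the Hoeffding decomposition $G=\sum_UG_U$, the variance equals $\sum_{U\ne\emptyset}\mathrm E\|G_U\|^2/\prod_{i\in U}M_i$. Moreover,
$$\mathrm E\|G_U\|^2\le\mathrm E\|\mathrm E(G\mid V_U)\|^2\le\bar g\,\mathrm E\|G\|\prod_{i\in U}b_i.$$
Since $\prod_i(1+b_i/M_i)-1\le2\theta$, the first bound follows. Adding the term $U=\emptyset$ gives the second. ∎

### B.2 Proof of Theorem 1(i)

Put $\tau=\min[\tau_n,\{3+1/(2s)\}^{-1}]$. The exponent to be proved is $\tau/(1+\tau)$. For $\delta>0$, let $L=\lceil C_1\ln(1/\delta)\rceil$, with $C_1$ chosen so that $\vartheta^L\le\delta^2$.

**Lemma 3.** *Let $\eta>0$. For all small $\delta$, the class $\mathcal P(D)$ can be partitioned into at most $\exp(\delta^{-2/\tau-\eta})$ cells. Within each cell, the laws of $(\boldsymbol X_1,\dots,\boldsymbol X_L)$ are at Hellinger distance at most $\delta^{1-\eta}$.*

*Proof.* It suffices to take $\eta<1$ and to prove the statement with a constant multiple of $\eta$ in place of $\eta$.

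*Expansion by memory length.* Obtain $f_t^{[k]}\in\mathcal F$ from $f_t$ by replacing all inputs before time $t-k$ with a fixed point of their support. Fix a large $d$. The block factor $F_t=f_t^{[d]}$ has likelihood $\Lambda$ and marginal density $p^0$ on the $L$ dates. By (4), we may choose $d$ so that the true marginal density satisfies $p\ge e^{-\eta L}p^0$.

Let $\Pi_k$ project onto the first $\lceil\rho^{-k/s}\rceil$ functions $\phi_j$. Put $\Delta_t^0=F_t$ and
$$\Delta_t^k=\Pi_k(f_t^{[k]}-F_t)-\Pi_{k-1}(f_t^{[k-1]}-F_t),\qquad k>d.$$
These functions sum to $f_t$. By (4) and smoothness, $\|\Delta_t^k\|\le C_2\rho^k$ for $k>d$, where $C_2\ge1$ does not depend on $d$. Therefore
$$p(x)=\sum_{\boldsymbol k}\mathrm E\prod_{t,i}\Delta_t^{k_{ti}}(x_{t,i}),\qquad k_{ti}\in\{0,d+1,d+2,\dots\}.$$

Call a coordinate $(t,i)$ *marked* if $k_{ti}>0$. Let $\#\boldsymbol k$ be the number of marked coordinates, and $|\boldsymbol k|=\sum k_{ti}$. Define the Hilbert-valued quantities
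$$H=\bigotimes_{k_{ti}>0}\frac{\Delta_t^{k_{ti}}}{C_2\rho^{k_{ti}}},\qquad u_{\boldsymbol k}(x)=\mathrm E\{H\Lambda(x)\}.$$
Then $\|H\|\le1$ and $\|u_{\boldsymbol k}\|\le p^0$. With primes denoting a second model, set
$$\mathcal D_{\boldsymbol k}=\int\frac{\|u_{\boldsymbol k}-u'_{\boldsymbol k}\|^2}{p^0+p^{0\prime}}\le2.$$

Now $\mathrm h(p,p')$ is at most the norm of $p-p'$ in $L^2\{1/(p+p')\}$, and we apply the triangle inequality to the expansion. In each term, bound $p$ below by $e^{-\eta L-B\#\boldsymbol k}$ times the marginal of $p^0$ on the unmarked coordinates. Integrating the numerator over the marked coordinates produces the Hilbert norm. What remains is $\mathcal D_{\boldsymbol k}$ with $u_{\boldsymbol k}$ and $p^0$ replaced by their marginals, and this is at most $\mathcal D_{\boldsymbol k}$ by the Cauchy–Schwarz inequality. With $C_3=C_2e^B$, we obtain
$$\mathrm h(p,p')\le e^{\eta L}\sum_{\boldsymbol k}C_3^{\#\boldsymbol k}\rho^{|\boldsymbol k|}\mathcal D_{\boldsymbol k}^{1/2}.\tag{5}$$
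Enlarge $d$ so that
$$\sum_{\boldsymbol k}C_3^{\#\boldsymbol k}\rho^{\eta|\boldsymbol k|}=\Big(1+C_3\sum_{k>d}\rho^{\eta k}\Big)^{nL}\le e^{\eta L}.\tag{6}$$
From now on, constants may depend on $d$.

**Claim.** For each $\boldsymbol k$ with $\upsilon:=\delta^2\rho^{-2|\boldsymbol k|}<1$, there is a partition into at most $\exp(L^C\delta^{-2/\tau})$ cells within which $\mathcal D_{\boldsymbol k}\le L^C\upsilon$.

By (6), there are at most $\delta^{-\eta}e^{\eta L}$ such $\boldsymbol k$. On the common refinement of their partitions, $\mathcal D_{\boldsymbol k}^{1/2}\le L^C(\delta\rho^{-|\boldsymbol k|})^{1-\eta}$ for every $\boldsymbol k$. Then (5) and (6) give $\mathrm h(p,p')\le L^Ce^{2\eta L}\delta^{1-\eta}$. So the Claim implies the lemma. To prove it, fix $\boldsymbol k$ and put $T=|\boldsymbol k|$.

*Cutting the dates into segments.* Call an integer $c$ *free* if no marked coordinate satisfies $t-k_{ti}\le c<t$. At most $T$ integers are not free. Starting from $c_0=0$, let $c_j$ be the first free integer in $[c_{j-1}+d,L)$, and finish at $L$ if there is none. Each segment $(c_{j-1},c_j]$ has length at most $T+d$.

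For each cut $c_j$ strictly between $0$ and $L$, let $\zeta_j$ collect the $d$ inputs ending at $c_j$. Let $\omega_j$ collect the other inputs of segment $j$, including all inputs at times $\le0$ when $j=1$. These are at most $2L$ independent variables. Every $F_t$ and every marked $\Delta_t^{k_{ti}}$ in segment $j$ is a function of $(\zeta_{j-1},\omega_j,\zeta_j)$.

Let $\Lambda_j$ and $p_j^0$ be the likelihood and marginal density on segment $j$. For $a\ge0$ and any set $U$ of these variables,
$$\mathrm E\big[\Lambda\,1\{\Lambda_j\le e^{a+3}p_j^0\ \ \forall j\}\mid U\big]\le p^0\prod_{\omega_j\in U}(Ce^a)\prod_{\zeta_j\in U}C.\tag{7}$$
To see this, freeze at fixed values each $\zeta_j\in U$ and both neighbours of each $\omega_j\in U$. Each frozen variable affects at most $2d$ dates, so it changes $\Lambda$ by a bounded factor. The frozen $\Lambda_j$ with $\omega_j\in U$ are independent of one another and of the product $\Lambda_*$ of the other frozen factors, and $\Lambda_*$ does not depend on $U$. The left side of (7) is therefore at most
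$$C^{|U|}\,\mathrm E\Lambda_*\prod_{\omega_j\in U}e^{a+3}p_j^0,$$
while $p^0\ge C^{-|U|}\,\mathrm E\Lambda_*\prod_{\omega_j\in U}p_j^0$. This proves (7).

*Sampling and rounding.* Given $a\ge0$ and $\theta\in(0,1]$, sample the variables as in Lemma 2, with the constants from (7). This takes $O(L/\theta)$ copies of each $\zeta_j$ and $O(Le^a/\theta)$ copies of each $\omega_j$. The resulting values of the $F_t$ and of the factors of $H$ form a table with at most $L^Ce^a\theta^{-3}$ entries.

Round every entry to a net of radius $\sqrt\theta/(nL)$. For $\ln F_t$, use a uniform-norm net of log densities in $\mathcal F$. For a factor of $H$, use a net of the unit ball of its range space, whose dimension is at most $\lceil\rho^{-T/s}\rceil$. Rounding changes each of $H$, $\ln\Lambda$ and $\ln\Lambda_j$ by at most $\sqrt\theta$. Since $3+1/(2s)\le1/\tau$, the logarithm of the number of possible rounded tables is at most
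$$L^C\rho^{-T/s}e^a\theta^{-1/\tau}.\tag{8}$$

*A reference density.* First apply this construction to $\Lambda$, using the segments for $\boldsymbol k=0$, with $a=2nBd$ and $\theta=\upsilon$. The indicator in (7) is then identically one. Lemma 2 provides a PDF $q$, determined by a rounded table, such that $\mathrm h^2(p^0,q)\le C\upsilon$. By (8), there are at most $\exp(L^C\delta^{-2/\tau})$ possibilities for $q$.

Return to the given $\boldsymbol k$, and let $q_j$ be the marginal of $q$ on segment $j$. Put
$$\mathcal X=\{x:\ |\ln(q_j/p_j^0)|\le1\ \ \forall j\},\qquad\jmath=\max_j\ln(\Lambda_j/q_j).$$
Hellinger distance decreases under marginalisation, so $\int_{\mathcal X^c}(p^0+q)\le CL\upsilon$.

*Decomposition by information level.* High values of $\jmath$ require many copies of the $\omega_j$. They are also rare, so they need little relative precision. We exploit this as follows.

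Put $a_0=T\Psi_n(\tau)/\tau$. Consider the levels $a=a_0,a_0+1,\dots$ for which $\theta_a:=\upsilon e^{\tau(a-a_0)}\le1$. There are $O(L)$ of them. Let $\chi_a(z)=(1-|z-a|)_+$, except that $\chi_{a_0}=1$ on $(-\infty,a_0]$. Set
$$G_a=H\Lambda\chi_a(\jmath),\qquad\bar G_a=\Lambda\,1\{\operatorname{dist}(\jmath,\operatorname{supp}\chi_a)\le1\}.$$
Markov's inequality on each segment and Proposition 1(i) give
$$\int_{\mathcal X}\mathrm E\bar G_a\le CLe^{-\tau(a-a_0)}.\tag{9}$$
For $a=a_0$ this bound is trivial. The same argument shows that the remainder $u_{\boldsymbol k}-\sum_a\mathrm EG_a$ has $L^1(\mathcal X)$ norm at most $CL\upsilon$. The remainder is bounded in norm by $p^0$, so its squared norm in $L^2(\mathcal X,1/p^0)$ is also at most $CL\upsilon$.

On $\mathcal X$, inequality (7) applies to both $\|G_a\|$ and $\bar G_a$. Sample and round with parameters $(a,\theta_a)$. Rounding changes $G_a$ by at most $C\sqrt{\theta_a}\,\bar G_a$. By the two bounds of Lemma 2 and by (9), some realisation of the rounded average, denoted $\widetilde u_a$, satisfies
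$$\int_{\mathcal X}\frac{\|\widetilde u_a-\mathrm EG_a\|^2}{p^0}\le C\theta_aLe^{-\tau(a-a_0)}=CL\upsilon.$$

The function $\widetilde u_a$ is determined by $q$ and its rounded table. By (8), the logarithm of the number of such tables is at most
$$L^C\rho^{-T/s}e^{a_0}\upsilon^{-1/\tau}=L^C\delta^{-2/\tau}\exp\Big[\frac T\tau\{\Psi_n(\tau)+\lambda\tau/s-2\lambda\}\Big]\le L^C\delta^{-2/\tau},$$
where we used (3) and $\tau\le\tau_n$.

Place two models in the same cell if they share $q$ and all their rounded tables. Then $\mathcal X\cap\mathcal X'$ contributes at most $L^C\upsilon$ to $\mathcal D_{\boldsymbol k}$. On its complement, the integrand is at most
$$p^0+p^{0\prime}\le4q+2(\sqrt{p^0}-\sqrt q)^2+2(\sqrt{p^{0\prime}}-\sqrt q)^2,$$
which contributes at most $CL\upsilon$. This proves the Claim and the lemma. ∎

*The forecast.* We use the averaged mixture predictor of Yang and Barron (1999), in the time series form of Han et al. (2024).

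Choose one model in each of the $\mathcal N$ cells of Lemma 3. Let $g_i$ be its conditional density for a sample given the preceding $L-1$ samples. Let $Q_i$ be the law that starts with $L-1$ uniform samples and then follows $g_i$, and let $Q=\mathcal N^{-1}\sum_iQ_i$. For $0\le t\le N$, use $Q$ to predict one further draw, treating the last $t$ observed samples as its whole history. Let $\widehat f$ be the average of these $N+1$ predictive densities.

Convexity, data processing, stationarity and the chain rule give
$$\mathrm E\,\mathrm{KL}(f^*\|\widehat f)\le\mathrm E\ln p(\boldsymbol X_{N+1}\mid\boldsymbol X_1,\dots,\boldsymbol X_N)-\frac{\mathrm E\ln Q(\boldsymbol X_1,\dots,\boldsymbol X_{N+1})}{N+1}.$$
Let $g$ be the true conditional density given $L-1$ samples, and let $i$ index the cell of the true model. By Lemma 1 and $Q\ge Q_i/\mathcal N$, the right side is at most
$$C\delta^2+\mathrm E\,\mathrm{KL}(g\|g_i)+\frac{\ln\mathcal N+CL}{N+1}.$$
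The conditional densities are bounded above and below, so $\mathrm{KL}(g\|g_i)\le C\mathrm h^2(g,g_i)$. The triangle inequality bounds $\mathrm E\,\mathrm h^2(g,g_i)$ by four times the squared Hellinger distance between the laws of $L$ samples. Hence
$$\mathcal R_N(n,D)\le C\big(\delta^{2-2\eta}+\delta^{-2/\tau-\eta}/N\big).$$
Take $\delta^2=N^{-\tau/(1+\tau)}$ and let $\eta\to0$. ∎

### B.3 Proof of Theorem 1(ii)

In this section, $\eta$ is sufficiently small in terms of $\lambda$ and $s$, and constants multiplying $\eta$ are absolute.

An *$\eta$-code with parameters $(T_0,M,\beta)$* consists of:

- a block factor with a finite input alphabet, with values satisfying $\|\operatorname{clr}F_t\|_s<B_0$, and with range $d$ satisfying $4nBd\le\eta T_0$;
- $M$ disjoint events $\{W=w\}$ determined by $\xi_1,\dots,\xi_{T_0}$, whose posterior probabilities $r_w=P(W=w\mid\boldsymbol X_1,\dots,\boldsymbol X_{T_0})$ satisfy
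$$e^{-\eta T_0}\beta\le\mathrm Er_w^3\le\mathrm Er_w^2\le e^{\eta T_0}\beta.\tag{10}$$

Condition (10) allows the word $w$ to be recognisable only on a rare set of samples.

**Lemma 4.** *Given an $\eta$-code, there is a finite $D$ such that*
$$\gamma^+(n,D)\le\frac{2\lambda-T_0^{-1}\ln(M\beta)+C\eta}{(2+1/s)\lambda-T_0^{-1}\ln\beta-C\eta}.\tag{11}$$
*If $d=0$ and distinct inputs give distinct densities, one may take $D=1$.*

*Proof.* *A family of autoregressions.* Let the input alphabet be $\{1,\dots,A\}$. For large $k$, put
$$T=kT_0,\qquad\bar\rho=\rho e^{-\eta},\qquad\delta=\rho^Te^{-2\eta T},\qquad J=\lfloor\rho^{-T/s}\rfloor.$$
Divide the dates $t-T,\dots,t-1$ into $k$ windows of length $T_0$. Write $W_t=\boldsymbol w$ if their inputs realise the words $\boldsymbol w=(w_1,\dots,w_k)$. For parameters $\theta_{\boldsymbol wj}\in[-1,1]$, define
$$\operatorname{clr}f_t=\operatorname{clr}F_t+a\sum_{i=-1}^T\bar\rho^{\,i}\phi_{(i+1)A+\xi_{t-i}}+\frac\delta{\sqrt J}\sum_{\boldsymbol w}1\{W_t=\boldsymbol w\}\sum_{J<j\le2J}\theta_{\boldsymbol wj}\phi_j.\tag{12}$$
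The second term stores the inputs, and for large $k$ it is orthogonal to the third. Their Sobolev norms are $O(a)$ and $o(1)$, respectively. Choose $a>0$ small, independently of $k$, so that for large $k$:

- $f_t\in\mathcal F$ and $n\|\ln(f_t/F_t)\|_\infty\le\eta$;
- the last two terms together have norm less than a quarter of the smallest distance between distinct values of $F_t$.

Consider two states whose most recent disagreement in $(\xi_{t+1},\dots,\xi_{t-T})$ is at lag $i$. Their distance lies between $c\bar\rho^{\,i}$ and $C\bar\rho^{\,i}$, with constants independent of $k$. For the lower bound, use the first term of (12) if the values of $F_t$ differ, and the second otherwise. For the upper bound, note that the values of $F_t$ can differ only if $i\le d$.

In particular, the state determines the stored inputs. So (12) is an autoregression of the form (1), whose error is the centred term with $i=-1$. Each step with a common error increases the lag of disagreement by one, or merges the states. This proves (H2) with $D$ independent of $k$.

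In the special case $d=0$, omit the terms $i=-1,0$ and take the centred $\operatorname{clr}F_t$ as the error. For two states with the same $\xi_t$, one step multiplies the norm of the stored difference by at most $\bar\rho$. The third term adds at most $2\delta=o(\bar\rho^{\,T})$, so $m$ contracts by $\rho$. States with different $\xi_t$ are a fixed distance apart, while their images under $m$ are within $O(a)$. Hence $D=1$ for small $a$.

*Comparison with independent windows.* Let $Y_t=(\boldsymbol X_{t-T},\dots,\boldsymbol X_{t-1})$, and let $r_{\boldsymbol w}(Y_t)$ be the product of the $r_{w_i}$ over its $k$ windows. Given the inputs, the likelihood of $Y_t$ is within a factor $e^{\pm2\eta T}$ of the likelihood for $k$ independent windows of the code. By (10), for every $\theta$,
$$\mathrm Er_{\boldsymbol w}(Y_t)^2\le e^{3\eta T}\beta^k,\qquad\mathrm E\big[r_{\boldsymbol w}(Y_t)^21\{W_t=\boldsymbol w\}\big]\ge e^{-3\eta T}\beta^k.\tag{13}$$
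The inputs in $[t-T,t-1]$ affect other dates only through $d$ values of $F$ and through the small terms at $T+1$ dates. Bayes' formula therefore gives, for $T<t\le N$,
$$P\big(W_t=\boldsymbol w\mid\text{data, inputs outside }[t-T,t-1]\big)\le e^{C\eta T}r_{\boldsymbol w}(Y_t).\tag{14}$$

*Focus on the score.* We shall take $T\asymp\ln N$. Put $Y=Y_{N+1}$. The score for $\theta_{\boldsymbol wj}$ is $S_{\boldsymbol wj}=\sum_{t\le N}\mathrm E(\dot\ell_t\mid\text{data})$, where $\dot\ell_t$ is the derivative of $\ln f_t^{\otimes n}(\boldsymbol X_t)$. Given the inputs, $\dot\ell_t$ is centred, and
$$|\dot\ell_t|\le Cn\delta J^{-1/2}1\{W_t=\boldsymbol w\}.$$
The dates $t\le T$ and $t>N-4T$ contribute at most $CnT\delta J^{-1/2}$ to the score.

Split the other dates into residue classes modulo $3T$. For one class, reveal all inputs outside the intervals $[t-T,t-1]$ with $t$ in the class. The unrevealed intervals affect disjoint sets of dates. So the conditional expectations of the $\dot\ell_t$, given the data and the revealed inputs, are centred and uncorrelated. They are also jointly independent of $Y$. By (13) and (14), each has second moment at most $e^{C\eta T}\delta^2J^{-1}\beta^k$. Conditional Jensen's inequality within each class, and the Cauchy–Schwarz inequality across classes, give
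$$\mathrm E\{r_{\boldsymbol w}(Y)^2S_{\boldsymbol wj}^2\}\le e^{C\eta T}\beta^k\delta^2J^{-1}(1+N\beta^k).\tag{15}$$

*Focus on the regret.* We integrate by parts, as in the van Trees inequality. Let the $\theta_{\boldsymbol wj}$ be independent and uniform on $[-1,1]$. For such a variable,
$$\mathrm E\{\theta G(\theta)\}=\tfrac12\mathrm E\{(1-\theta^2)G'(\theta)\}.\tag{16}$$
Put $\Sigma=(M\beta)^k$ and
$$\sigma=\sum_{\boldsymbol w}r_{\boldsymbol w}(Y)^2\sum_{J<j\le2J}\theta_{\boldsymbol wj}\phi_j.$$
Since $\sum_{\boldsymbol w}r_{\boldsymbol w}\le1$, (13) gives $\mathrm E\|\sigma\|^2\le e^{3\eta T}J\Sigma$.

Apply (16) to each term of $\mathrm E\langle\sigma,f^*\rangle=\mathrm E\langle\sigma,f_{N+1}\rangle$. The derivative of $\langle f_{N+1},\phi_j\rangle$ is
$$\delta J^{-1/2}1\{W_{N+1}=\boldsymbol w\}\operatorname{Var}_{f_{N+1}}(\phi_j),$$
and this variance is at least $e^{-B}$. The derivative of the conditional log likelihood of $Y$ is at most $CnT\delta J^{-1/2}$ in absolute value. Also $\sum_j|\langle f_{N+1},\phi_j\rangle|\le C$, because $s>1/2$. Thus, for large $k$,
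$$\mathrm E\langle\sigma,f^*\rangle\ge\frac{\delta\Sigma}{\sqrt J}\big(cJe^{-3\eta T}-CnTe^{3\eta T}\big)\ge e^{-4\eta T}\delta\sqrt J\,\Sigma.\tag{17}$$

Let $\Pi$ project onto the $\phi_j$ with $J<j\le2J$. Smoothness gives $\|\Pi f^*\|\le C\rho^T$. Given a forecast $\widehat f$, let $\widehat g$ be the point of that ball nearest to $\Pi\min(\widehat f,e^B)$. Since $\mathrm{KL}\ge\mathrm h^2$, we have $\mathrm{KL}(f^*\|\widehat f)\ge c\|\Pi f^*-\widehat g\|^2$. By (16), the Cauchy–Schwarz inequality, (13) and (15),
$$|\mathrm E\langle\sigma,\widehat g\rangle|\le\sum_{\boldsymbol w,j}\mathrm E\big\{r_{\boldsymbol w}(Y)^2\,|S_{\boldsymbol wj}\langle\widehat g,\phi_j\rangle|\big\}\le e^{C\eta T}\delta^2\Sigma\,(1+N\beta^k)^{1/2}.$$
For a sufficiently large absolute constant $C'$, this is at most half the bound in (17) whenever
$$N\le e^{-C'\eta T}\rho^{-(2+1/s)T}\beta^{-k}.\tag{18}$$
In that case,
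$$\mathrm E\,\mathrm{KL}(f^*\|\widehat f)\ge c\,\frac{(\mathrm E\langle\sigma,f^*-\widehat g\rangle)^2}{\mathrm E\|\sigma\|^2}\ge e^{-C\eta T}\rho^{2T}(M\beta)^k.$$
Choosing the smallest $k$ that satisfies (18) proves (11). ∎

**Lemma 5.** *For every $\tau\in(0,1)$ and $\eta>0$, there is an $\eta$-code with $\beta=e^{T_0\Psi_n(\tau)}M^{-1-\tau}$.*

*Proof.* It suffices to construct a $C\eta$-code. We use random coding. Since the process must be stationary, we must also prevent shifted codewords from explaining the data better than the true one.

*A tilted law.* Choose a block factor $F$, of range $d_0$, with $\Psi_F:=\Psi_F(\tau)>\Psi_n(\tau)-\eta$. We may assume that its alphabet is finite and that its values have Sobolev norm below $B_0$. Indeed, its defining map is a limit in probability, in the uniform norm, of maps with these properties and the same range. Each $Z_T$ is continuous under this convergence, and Proposition 1(i) transfers the continuity to $\Psi_F$.

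Let $\nu$ be the product law of the inputs. For an input word $c$ and a sample sequence $y$ of the same length $u$, put
$$\imath(c,y)=\ln\frac{p(y\mid c)}{p(y)},\qquad Z_u'=\int e^{(1+\tau)\imath}\,d\nu\,dp.$$
As in Appendix A, there is $K$ with the following properties: $|\imath|\le Ku$; both $\imath$ and $\ln p$ are additive under concatenation up to an error $K$; and $|\ln Z_u'-u\Psi_F|\le K$. We also take $K\ge2nBd_0$.

Fix $l\ge4K/\eta$. On blocks of length $l$, define
$$d\mu=e^{(1+\tau)\imath}\,d\nu\,dp/Z_l',\qquad lR=\mathrm E_\mu\imath,\qquad l\kappa=\mathrm{KL}(\mu_c\|\nu),$$
where $\mu_c$ is the input marginal. The divergence of $\mu$ from the true joint law is $\tau lR-\ln Z_l'$, and $Z_l'\ge1$. By data processing, $0\le\kappa\le\tau R$.

Fix an integer $v\ge8nB/\eta$, and let $T_0=vb$, where $b\to\infty$ through multiples of $l$. Extend $\mu$ to $T_0$ dates by independent blocks. We claim that, with $\mu$-probability tending to one,
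$$\imath(c,y)\ge T_0(R-2\eta),\qquad\ln\frac{\mu(y\mid c)}{p(y\mid c)}\le T_0(\tau R-\kappa-\Psi_F+C\eta),\tag{19}$$
and
$$\imath(c_U,y_{U'})\le uR+\eta b\quad\text{for all intervals }U,U'\text{ of equal length }u\le b.\tag{20}$$

The bounds (19) follow from the law of large numbers and approximate additivity.

For (20), enlarge $U$ and $U'$ to intervals made of the same number $j\le u/l+2$ of $l$-blocks. Replacing $p$ by its product over these blocks costs at most $jK$ in divergence. Each shared block contributes $\mathrm{KL}(\mu\|\nu\otimes p)=(1+\tau)lR-\ln Z_l'$. An unshared input block and an unshared output block together contribute no more, by superadditivity of divergence from a product law. The law of $(c_U,y_{U'})$ therefore has divergence at most $j\{(1+\tau)lR-\ln Z_l'+K\}$ from $\nu\otimes p$. The Donsker–Varadhan inequality gives
$$(1+\tau)\,\mathrm E_\mu\imath(c_U,y_{U'})\le j\{(1+\tau)lR-\ln Z_l'+K\}+\ln Z_u'\le(1+\tau)uR+\frac{2Ku}l+O(1).$$
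Changing one $l$-block changes $\imath(c_U,y_{U'})$ by $O(1)$. McDiarmid's inequality and a union bound over at most $T_0^3$ pairs of intervals prove (20).

*A random codebook.* By Hoeffding's inequality, with probability tending to one, a word of length $b$ drawn from $\mu_c$ satisfies
$$\mu_c(c_U)\le e^{\kappa|U|+\eta b}\,\nu(c_U)\quad\text{for every interval }U.$$
Draw $A=\lceil e^{b(R-\kappa+2\eta)}\rceil$ independent words $c^1,\dots,c^A$, each conditioned on this event.

For a list $w$ of $v$ distinct indices, let $c(w)$ be the concatenation of the corresponding words, and draw $y\sim\mu\{\cdot\mid c(w)\}$. With probability tending to one, the pair $(c(w),y)$ satisfies (19) and (20), and
$$\frac1A\sum_{i=1}^Ae^{\imath(c_U^i,\,y_{U'})}\le e^{\kappa u+2\eta b}\quad\text{whenever }U\subset[1,b],\ |U|=|U'|=u.\tag{21}$$
Indeed, by (20) and $R\ge\kappa$, the indices in $w$ contribute at most $ve^{\kappa u-\eta b}$. The other words are independent of $y$, and their total contribution has mean at most $2e^{\kappa u+\eta b}$. Markov's inequality and a union bound give (21).

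Let $G_w$ be the set of $y$ satisfying (19), with $c=c(w)$, and (21). The proportion of lists with a repeated index tends to zero. We can therefore fix a codebook for which at least $A^v/2$ lists satisfy $\mu\{G_w\mid c(w)\}\ge1/2$. For these lists, (19) gives
$$p\{G_w\mid c(w)\}\ge\tfrac12e^{-T_0(\tau R-\kappa-\Psi_F+C\eta)}.\tag{22}$$

*A stationary process.* At each date, add to $\xi_t$ an independent uniform index in $\{1,\dots,A\}$ and an independent marker, present with probability $e^{-3\eta b}$. From each marker onwards, overwrite the inputs with the word having that date's index, until the word ends or another marker occurs. Leave all other inputs unchanged, and apply the original block map.

The result is a block factor of range at most $b+d_0\le2b$, so the condition on the range holds. Let $\widetilde p$ be its marginal density on $T_0$ dates.

Condition on the markers, and suppose that $j$ of them lie in the window. The window splits into at most $2j+2$ pieces with independent contents, of which at most $j+1$ come from codewords. The mean of $e^{\imath}$ is one on an unchanged piece, and (21) bounds it on a coded piece. Thus, for $y\in G_w$ and large $b$,
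$$\frac{\widetilde p(y)}{p(y)}\le e^{K+\kappa T_0}\,\mathrm Ee^{(2K+2\eta b)(j+1)}\le e^{\kappa T_0+3\eta b},\tag{23}$$
because $j$ is binomial with parameters $T_0$ and $e^{-3\eta b}$.

Let $\{W=w\}$ be the event that the markers in the window are exactly at $1,b+1,\dots,(v-1)b+1$, with indices $w$. These events have a common probability
$$\pi_0=e^{-T_0(R-\kappa+5\eta)+O(1)}.$$
Given $W=w$, the density of $y$ is at least $e^{-K}p\{y\mid c(w)\}$. So (19) and (23) imply $r_w\ge e^{-C\eta T_0}$ on $G_w$. Using (22) and $\tau R-\kappa\le\tau(R-\kappa)$, we obtain
$$\mathrm Er_w^3=\mathrm E\big[r_w^21\{W=w\}\big]\ge\pi_0^{1+\tau}e^{T_0\{\Psi_n(\tau)-C\eta\}}.$$

On the other hand, Jensen's inequality and Proposition 1(i), applied to the new block factor, give
$$\sum_w\mathrm Er_w^2\le\sum_w\mathrm Er_w^{1+\tau}\le\pi_0^\tau\widetilde Z_{T_0}(\tau)\le\pi_0^\tau e^{T_0\{\Psi_n(\tau)+\eta\}}.$$
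Among the lists satisfying (22), retain the half with the smallest $\mathrm Er_w^2$. Their number $M$ satisfies $e^{-C\eta T_0}\le M\pi_0\le1$. Each of them satisfies (10), with the stated $\beta$ and with $C\eta$ in place of $\eta$. ∎

*Summary.* If $\mathfrak d_n\ge6$, then $\tau_n<1$. Apply Lemma 5 with $\tau=\tau_n$, and put $z=\lambda/s+T_0^{-1}\ln M$, so that $z\ge\lambda/s$. By (3), the bound (11) becomes
$$\gamma^+(n,D)\le\frac{\tau_nz+C\eta}{(1+\tau_n)z-C\eta}.$$
The classes $\mathcal P(D)$ increase with $D$. Letting $\eta\to0$ therefore gives
$$\lim_{D\to\infty}\gamma^+(n,D)\le\frac{\tau_n}{1+\tau_n}=\frac2{2+1/s+\mathfrak d_n}.$$
Part (i) gives the matching lower bound on $\gamma^-$. ∎

### B.4 Proof of Theorem 2

Constants in this section do not depend on $n$.

*Order of the capacity.* Taking for $q$ the uniform mixture over an $\varepsilon$-net gives $\mathcal C_n(2)\le C(\varepsilon^{-1/s}+n\varepsilon^2)$. Conversely, the uniform prior on $M$ densities separated by $\varepsilon$ in Hellinger distance has mutual information at least $\min(\ln M,cn\varepsilon^2)-\ln2$ (Haussler and Opper, 1997). Hence
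$$\mathcal C_n\asymp\mathcal C_n(2)\asymp n^{1/(2s+1)}.\tag{24}$$

*Concentration of the information density.* Let $F$ have a finitely supported law $\pi$. Let $\imath$ be the information density of $n$ draws, and put $\bar\imath=\mathrm E(\imath\mid F)$.

Removing the last draw changes $\imath$ by $\ln\{F(X_n)/\bar f(X_n)\}$, where $\bar f$ is the posterior mean given the other draws. The ratio $F/\bar f$ is bounded above and below, so the second moment of this change is at most $C\,\mathrm E\,\mathrm{KL}(F\|\bar f)$. This expected divergence is the last of the $n$ decreasing increments of the mutual information, and hence is at most $\mathcal C_n/n$. The Efron–Stein inequality gives $\mathrm E(\imath-\bar\imath)^2\le C\mathcal C_n$.

Suppose that $U=\{\bar\imath>\mathcal C_n+u\}$ has positive probability. Conditioning $\pi$ on $U$ multiplies the marginal density by at most $1/\pi(U)$. The conditioned prior thus has mutual information at least $\mathcal C_n+u+\ln\pi(U)$, which forces $\pi(U)\le e^{-u}$. Combining the two bounds,
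$$\sup_\pi\mathrm E(\imath-\mathcal C_n)_+\le1+C\sqrt{\mathcal C_n}.\tag{25}$$

*Lower bound on $\gamma^-$.* Take $q$ within one of optimal for $\mathcal C_n(2)$. Markov's inequality, applied to $F^{\otimes n}/q$ and to $q/p$, gives
$$P\{\imath>\mathcal C_n(2)+1+2u\}\le2e^{-u}.$$
By (24) and (25), the variable $V=(\imath/\mathcal C_n-1)_+$ tends to zero in mean, and each fixed exponential moment of $V$ is eventually bounded, uniformly in $\pi$. Hence $\sup_\pi\mathrm Ee^{4\lambda V}\to1$. Choosing $q=p$ on the right of (2), we obtain
$$\mathcal C_n(1+4\lambda/\mathcal C_n)\le\mathcal C_n\Big\{1+\frac1{4\lambda}\sup_\pi\ln\mathrm Ee^{4\lambda V}\Big\}=\{1+o(1)\}\,\mathcal C_n,$$
where the left side is the Rényi capacity of order $1+4\lambda/\mathcal C_n$. Since $\tau_n\le2\lambda/\mathcal C_n$, Proposition 1(ii) yields $\mathfrak d_n\sim\mathcal C_n/\lambda$. Theorem 1(i) now gives $\gamma^-(n,D)\ge\{1-o(1)\}2\lambda/\mathcal C_n$, uniformly in $D$.

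*Upper bound on $\gamma^+$.* Choose $\pi$ with $\mathrm E\imath\ge\mathcal C_n-1$. By (25), $\imath/\mathcal C_n\to1$ in probability. Draw $A=\lceil e^{(1-\eta)\mathcal C_n}\rceil$ densities independently from $\pi$, and let $W$ select one of them uniformly. Averaging over the codebook and using Jensen's inequality,
$$\mathrm Er_W\ge\mathrm E\{1+(A-1)e^{-\imath}\}^{-1}\longrightarrow1.$$
Fix codebooks with $\mathrm Er_W\to1$. By an arbitrarily small perturbation, make their densities distinct and of Sobolev norm below $B_0$.

Now $\sum_w\mathrm Er_w^3=\mathrm Er_W^2\to1$, while $\mathrm Er_w^3\le\mathrm Er_w^2\le1/A$. For large $n$, at least $e^{-\eta}A$ words therefore satisfy (10), with $T_0=1$, $d=0$ and $\beta=1/A$. Lemma 4 gives
$$\gamma^+(n,D)\le\gamma^+(n,1)\le\frac{2\lambda+C\eta}{(1-\eta)\,\mathcal C_n}.$$
Since $\eta$ is arbitrary, the theorem follows. ∎
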